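\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CR}{\mathit{CR}}
\newcommand{\sh}{{\Rsh}}
\newcommand{\re}{{\Lsh}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\Par}{\mathit{Par}}
\newcommand{\Ptr}{\mathit{Ptr}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}

\title{The Length of Carriage Return Lists\\ in Bounded Resolution Proof Schemata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\em Carriage return lists} were introduced by Cerna to index the recursion of generalized resolution proof schemata. We ask how long these lists have to be. We consider schemata which build their lists from canonical lists by shift and carriage return, and which are {\em bounded}: numerals are polynomially bounded and term arguments take polynomially many values. We measure the longest list from which anything is deleted. For the clause set of the infinitary pigeonhole principle with $n+1$ colours, the least possible length is $\Theta(n)$. For a parity principle on the $n\times n^2$ grid, with two dummy unit clauses, it is $\Theta(n\log n/\log\log n)$, although this clause set has resolution refutations of size $2^{O(n)}$. The upper bound uses the list as a coded write-once memory. For every $k$, we give a clause set schema of polynomial size which has refutations of size $n^{O(\log n)}$ and needs length $\Omega(n^k)$. The first lower bound rests on a result about plain resolution: with $N$ holes and polynomially many pigeons, tree-like refutations have size $N^{\Omega(N)}$ even if they may reuse $2^{N^{1-\varepsilon}}$ lemmas of any width.
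\end{abstract}

\section{Introduction}

Gentzen's cut elimination~\cite{Gentzen} turns a proof into one from which a Herbrand sequent can be read off. The CERES method~\cite{CERES} reduces this task to refuting a {\em characteristic clause set} by resolution. Its schematic version~\cite{DLRW} applies to recursively defined sequences of proofs, and thereby to inductive arguments. There, the refutations of a whole sequence of clause sets must be given by one finite object, a {\em resolution proof schema}.

A test case for the method is the {\em Non-injectivity Assertion} (NiA-schema), which says that a function from $\mathbb{N}$ to $\{0,\dots,n\}$ repeats a value. Cerna and Leitsch~\cite{CL} refuted its clause set $C(n)$ and asked whether the refutation needs a more expressive language. Cerna~\cite{Cerna} proposed such a language. Its recursion runs over a {\em carriage return list}, a list with a pointer which can either move right, or delete its element and return to the start. He left open which clause sets the new calculus captures. Later work has developed other recursion mechanisms~\cite{CLL,LLM}.

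In this work we ask how long a carriage return list a refutation needs. A large numeral can code a whole list, so we study {\em bounded} schemata, whose numerals are polynomially bounded and whose term arguments take polynomially many values. Lists are built from canonical lists by the two pointer operations, as in the refutation proposed in~\cite{Cerna}. Clause arguments are unrestricted, all primitive recursive functions are available, and a schema may discard its list and start a new one as often as it likes. The {\em working length} is the length of the longest list from which something is deleted. For such schemata we prove the following.
\begin{enumerate}
\item The least working length of a refutation of $C(n)$ is $\Theta(n)$. If lists of linear length are used, then a constant fraction of some list must be deleted (Thm.~\ref{thm:nia}).
\item For a parity principle on the $n\times n^2$ grid, with two dummy unit clauses, the least working length is $\Theta(n\log n/\log\log n)$ (Thm.~\ref{thm:par}). This clause set has resolution refutations of size $2^{O(n)}$ and depth $O(n\log n)$, and yet the lists of length $n+1$ provided in~\cite{Cerna} are too short for it.
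\item For every $k$ there is a clause set schema of polynomial size, with resolution refutations of size $n^{O(\log n)}$, which needs working length $\Omega(n^k)$ (Thm.~\ref{thm:gap}).
\end{enumerate}

A bounded refutation of working length $\ell$ has at most $2^{\ell}n^{O(1)}$ different subproofs, so lower bounds on resolution size give lower bounds on $\ell$. Razborov's bound $\exp(\Omega(N/\log^2m))$ for $m$ pigeons and $N$ holes~\cite{Razborov} gives $\ell=\Omega(n/\log^2n)$ for $C(n)$. For the other two families this approach cannot give more than $O(n)$ and $O(\log^2n)$.

To obtain the tight bound for $C(n)$ we prove a result about the reuse of lemmas. Tree-like refutations of the pigeonhole principle have size $N^{\Omega(N)}$ for any number of pigeons~\cite{DR,BGL}. For $N+1$ pigeons this remains true when lemmas with at most $N/2$ literals may be reused~\cite{BHJ}. Thm.~\ref{thm:lemmas} allows polynomially many pigeons and up to $2^{N^{1-\varepsilon}}$ lemmas of any width. Its proof combines the pseudo-width method~\cite{Razborov,RNRS}, in a dual form, with an asymmetric game as in~\cite{BGL}.

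The second result comes from viewing the list as a {\em write-once memory}. The code in our upper bound is due to Rivest and Shamir~\cite{RS}, and computation with such memories was studied in~\cite{INR}. In the lower bound, the long grid with doubled edges, the random restriction, and the use of vertex sets of many different sizes follow Beame, Beck and Impagliazzo~\cite{BBI}, who used them for time-space trade-offs. We combine them with a count of the possible histories of a list.

Sec.~\ref{sec:prelim} fixes the calculus and describes the structure of bounded refutations. Sec.~\ref{sec:nia} treats the NiA-schema. Sec.~\ref{sec:wom} develops tools for ground clause sets, which are applied in Sec.~\ref{sec:par} and~\ref{sec:gap}. Sec.~\ref{sec:concl} lists what remains open.

\section{Generalized Resolution Proof Schemata and Working Length}\label{sec:prelim}

In this section we recall the notions we need from~\cite{Cerna,DLRW} and define our measure. Logarithms are binary, and finitely many values of $n$ are ignored throughout.

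\subsection{Resolution Terms and Carriage Return Lists}

Clauses are sets of literals, written as sequents. A {\em resolution tree} is built from clauses by the constructor $r(A;B;P)$, where the atom $P$ is the {\em pivot}. The clause of $r(A;B;P)$ is the clause of $A$ without the literal $P$, together with the clause of $B$ without the literal $\neg P$. We allow steps whose pivot does not occur in the premises, since these are sound.

Trees have their root on top. Suppose that a partial assignment falsifies the clause of a node. If it makes the pivot false, it falsifies the clause of the left child, and if it makes the pivot true, that of the right child. Conversely, consider a terminating search which asks for values of atoms, may forget answers, and always ends at an input clause falsified by the answers it remembers. It yields a resolution refutation whose size, with repeated subproofs counted once, is at most its number of states~\cite{Pudlak}.

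Suppose that some nodes of a tree, including the root, are {\em marked}. The {\em block} of a marked node is the part of the tree from this node down to the next marked nodes or leaves. These are the {\em end nodes} of the block.

A carriage return list $C$ is a list of numerals with a pointer. Its length is $|C|$, and $\hC$ is the element under the pointer ($0$ if $C$ is empty). The {\em canonical list} $\CR_t$ is $t,t-1,\dots,0$ with the pointer on $t$. The {\em shift} $C\sh$ moves the pointer one place to the right, if possible. The {\em carriage return} $C\re$ deletes $\hC$ and puts the pointer on the first element. Both leave the empty list unchanged.

A {\em list term} is built from the variable $C$ or from some $\CR_t$ by $\sh$ and $\re$. Here $t$ is an {\em $\omega$-term}, built by primitive recursive functions from numerical variables and from $|L|$ and $\widehat L$ for list terms $L$.

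\begin{definition}[Generalized resolution proof schema, after~\cite{Cerna}]\label{def:schema}
A {\em schema} consists of symbols $\rho_1,\dots,\rho_\alpha$, each with one list argument $C$ and any number of $\omega$-, term and clause arguments. Each $\rho_i$ has three rewrite rules: for an {\em empty} list, for a pointer on the {\em last} element, and for a pointer on any other ({\em inner}) element. The right-hand sides are built by $r$ from clause schemata and from {\em calls} of the following forms:
\begin{itemize}
\item $\rho_j(L,\dots)$ with $j>i$ and $L$ a list term;
\item $\rho_j(C\re,\dots)$ with $j\le i$, in the last and inner rules;
\item $\rho_i(C\sh,\dots)$, in the inner rule.
\end{itemize}
\end{definition}

Of clause schemata we only use that they evaluate to the union of some clause arguments with a clause determined by the other arguments. The {\em unfolding} at $n$ is obtained by normalizing $\rho_1(\CR_n,\dots)$, with fixed initial arguments, and applying a fixed substitution schema. The schema {\em refutes} $S(n)$ if each unfolding is a finite resolution tree whose leaves are instances of clauses of $S(n)$ and whose root clause is empty.

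Two points of Def.~\ref{def:schema} should be noted. The ``arbitrary'' lists of~\cite{Cerna} in calls with $j>i$ are read as list terms. Also, the definition in~\cite{Cerna} only mentions lists derived from $\CR_n$, whereas we admit longer ones.

\begin{definition}[Bounded schema, working length]
A schema is {\em bounded} if there is a polynomial $p$ such that, in the unfolding at $n$, all $\omega$-arguments and all indices of canonical lists are at most $p(n)$, and the term arguments take at most $p(n)$ values.

The list of a call descends from one canonical list, its {\em origin}. The call is {\em intact} if no element of the origin is missing. The {\em working length} $\ell=\ell(n)$ is the greatest length of the origin of a call which is not intact, or $0$ if there is none. By $e=e(n)$ we denote the greatest number of elements missing from the list of a call. Thus $e\le\ell$.
\end{definition}

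The schemata of~\cite{DLRW} have working length $0$, because recursion on a numeral $k$ amounts to shifting along $\CR_k$.

\subsection{Clause Set Schemata}

The clause set $C(n)$ of the NiA-schema~\cite{CL,Cerna} consists of the following clauses, where $0\le k\le n$:
\[
\begin{array}{lll}
C1\colon\ \vdash x\le x & C2\colon\ \max(x,y)\le z\vdash x\le z & C3\colon\ \max(x,y)\le z\vdash y\le z\\[2pt]
\multicolumn{2}{l}{C4\colon\ f(x)=k,\ f(y)=k,\ s(x)\le y\vdash} & C5\colon\ \vdash f(x)=0,\dots,f(x)=n.
\end{array}
\]

\begin{definition}[Small clause set schema]
A primitive recursive sequence $S(n)$ is {\em small} if it consists of $n^{O(1)}$ ground clauses, each with $O(\log n)$ literals, over atoms $P(j)$ with $j\le n^{O(1)}$. We also require that $S(n)$ contains the dummy clauses $\vdash T$ and $F\vdash$, for two atoms $T,F$ which occur in no other clause.
\end{definition}

The dummy clauses let a schema make case distinctions without giving up its list (Lem.~\ref{lem:program}).

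\subsection{The Structure of Bounded Refutations}

A call is {\em fresh} if it is intact, or if its list term in the rule which issued it is built from a canonical list. A {\em run} is a sequence of consecutive calls on a branch, none of which is fresh.

\begin{lemma}\label{lem:structure}
For every bounded refutation of $C(n)$, or of a small clause set schema, there is $M=n^{O(1)}$ such that the following hold in the unfolding at $n$.
\begin{enumerate}
\item[(a)] At most $M$ atoms occur.
\item[(b)] The calls fall into at most $M$ {\em states}, such that the subtree of a call is determined by its state and the set of elements of its list.
\item[(c)] The fresh calls have at most $M$ different subtrees.
\item[(d)] Along a run, the sets of list elements form a descending chain of subsets of $\{0,\dots,\ell-1\}$.
\item[(e)] If the nodes of the fresh calls are marked, then every block has depth $O(1+e\ell)$.
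\end{enumerate}
\end{lemma}

\begin{proof}
(a) A pivot is determined by its place in a rule, the $\omega$- and term arguments, and a bounded number of values $|L|,\widehat L$. Hence there are polynomially many pivots. Every atom of a leaf is a pivot, because the root clause is empty.

(b) Call two clauses equivalent if they are contained in the same leaf clauses of the unfolding. The clauses contained in no leaf form one class. In a small schema the leaves have polynomially many subclauses. For $C(n)$, a subclause of a leaf either has at most three literals or lies in exactly one instance of $C5$. By (a), there are polynomially many classes in both cases.

The state of a call consists of its symbol, its pointer position, its $\omega$- and term arguments, and the classes of its clause arguments. Two calls with the same state and the same elements unfold to trees with the same shape and pivots. Corresponding leaves have the form $K=D\cup\bigcup_{i\in I}X_i$ and $K'=D\cup\bigcup_{i\in I}X'_i$, with $X_i$ equivalent to $X'_i$. As $K$ is a leaf containing each $X_i$, it contains each $X'_i$. So $K'\subseteq K$, and by symmetry $K=K'$.

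(c) The list of a fresh call arises from some $\CR_t$ by shifts, or by one of finitely many fixed sequences of operations. There are polynomially many such lists, so (b) applies after increasing $M$.

(d) A call which is not fresh has an origin of length at most $\ell$. Its list comes from that of its caller by $\sh$ and $\re$.

(e) Along a run, the number of missing elements lies between $1$ and $e$ and never decreases. While it is constant, neither the pointer position nor the index of the symbol decreases, and each call increases one of them. So a run has at most $e(\ell+\alpha)$ calls. Each call contributes bounded depth.
\end{proof}

\section{Refutations of the NiA-schema's Clause Set}\label{sec:nia}

In this section we determine the working length needed for $C(n)$.

\subsection{A Refutation of Linear Working Length}

Read literally, the rules in~\cite[Sec.~7.3]{Cerna} do not terminate. On a list with $j$ elements, $\rho_1$ calls $\rho_2$ on $\CR_j$, which has $j+1$ elements, and $\rho_2$ returns to $\rho_1$ after one deletion. We therefore give new rules. They treat one colour at a time, as in~\cite{BP}, and the list holds arguments of $f$ instead of colours.

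\begin{lemma}\label{lem:niaupper}
$C(n)$ has a bounded refutation of working length $2n+3$.
\end{lemma}

\begin{proof}
As in~\cite{Cerna}, let $y_0=0$ and $y_{i+1}=\max(s(y_i),y_i)$. Write $P_{i,k}$ for $f(y_i)=k$. The start symbol is $\rho_0$, and rules which are never reached are omitted:
\[
\begin{array}{lll}
\rho_0(C)&\to\rho_1(\CR_{2\hC+2},0)&\text{inner, last}\\[2pt]
\rho_1(C,k)&\to r(\rho_1(C\sh,k);\ \rho_2(C\re,k,\hC);\ P_{\hC,k})&\text{inner}\\
\rho_1(C,k)&\to\rho_3(C\re,k,\hC)&\text{last}\\[2pt]
\rho_2(C,k,w)&\to r(\rho_2(C\sh,k,w);\ E(w,\hC,k);\ P_{\hC,k})&\text{inner}\\
\rho_2(C,k,w)&\to\rho_1(C\re,k+1)&\text{last}\\[2pt]
\rho_3(C,k,w)&\to\rho_1(C\re,k+1)&\text{inner, last}\\
\rho_3(C,k,w)&\to(\vdash P_{w,0},\dots,P_{w,k-1})&\text{empty}\\[2pt]
\rho_4(C,i,q)&\to r(\rho_4(C\sh,i+1,q);\ y_{i+1}\le y_q\vdash y_i\le y_q;\ y_{i+1}\le y_q)&\text{inner}\\
\rho_4(C,i,q)&\to(\vdash y_q\le y_q)&\text{last}
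\end{array}
\]
Here, with $p<q$ the numbers $a,b$ in increasing order,
\begin{align*}
E(a,b,k)&=r(E';\ P_{p,k},P_{q,k},s(y_p)\le y_q\vdash;\ s(y_p)\le y_q),\\
E'&=r(\rho_4(\CR_{q-p-1},p+1,q);\ y_{p+1}\le y_q\vdash s(y_p)\le y_q;\ y_{p+1}\le y_q).
\end{align*}
If $q-i$ elements follow the pointer, then $\rho_4(C,i,q)$ derives $\vdash y_i\le y_q$ from $C1$ and $C3$. So for $a\ne b$ the term $E(a,b,k)$ derives $P_{a,k},P_{b,k}\vdash$ from $C1$--$C4$.

Let $D(C,k)$ be the positive clause consisting of all $P_{i,j}$ with $i\in C$ and $j<k$, and all $P_{i,k}$ with $i$ to the left of the pointer. We claim:
\begin{itemize}
\item if $|C|=2(n+1-k)+1$, then $\rho_1(C,k)$ derives a subclause of $D(C,k)$;
\item if $|C|=2(n+1-k)>0$ and $w\notin C$, then $\rho_2(C,k,w)$ derives a subclause of $D(C,k)\cup\{\neg P_{w,k}\}$.
\end{itemize}
We use induction on $|C|$, and for fixed $|C|$ on the number of elements after the pointer. The inner rules are correct because $D(C\sh,k)=D(C,k)\cup\{P_{\hC,k}\}$ and $D(C\re,k)\subseteq D(C,k)$. If the pointer is on the last element and $|C|>1$, the rules lead to a call $\rho_1(C',k+1)$ with $|C'|=2(n-k)+1$. All elements of $C'$ were to the left of the pointer, so $D(C',k+1)\subseteq D(C,k)$. If $|C|=1$, then $k=n+1$ and we reach the leaf $D(C,k)$, an instance of $C5$. Finally, $D(\CR_{2n+2},0)$ is empty.
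\end{proof}

\subsection{The Pigeonhole Principle with Few Lemmas}

The set $\mathit{PHP}^m_N$ consists of the {\em pigeon clauses} $\vdash p_{i,0},\dots,p_{i,N-1}$ for $1\le i\le m$, and the {\em hole clauses} $p_{i,h},p_{j,h}\vdash$ for $i\ne j$. In the next theorem the marked clauses are the lemmas, and a block is a tree-like derivation of one lemma from others.

\begin{theorem}\label{thm:lemmas}
For all $c\ge1$ and $0<\varepsilon<1$ there is $\gamma>0$ such that the following holds for large $N$ and $m\le N^c$. Consider a resolution tree with empty root clause, and an assignment $\tau$ to its atoms other than the $p_{i,h}$. Assume that every leaf is satisfied by $\tau$ or contains a clause of $\mathit{PHP}^m_N$. If the marked nodes carry at most $2^{N^{1-\varepsilon}}$ different clauses, then some block has depth at least $\gamma N^2$ and at least $N^{\gamma N}$ end nodes.
\end{theorem}

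\begin{proof}
For a clause $D$, let $H_i(D)$ be the set of holes $h$ such that sending pigeon $i$ to $h$, and to no other hole, falsifies all literals of $D$ about $i$. Put
\[
\eta=N^{-\varepsilon/4},\qquad \kappa=6N^{1-\varepsilon/4},\qquad K=\lceil4(c+1)/\varepsilon\rceil,\qquad\delta=\lfloor N/2^{K+2}\rfloor .
\]
For large $N$ we have $2\kappa\le\delta/2$.

\smallskip\noindent{\em Step 1: thresholds.} This step is a form of the filter lemma of~\cite{Razborov,RNRS}. Choose independent integers $J_i\ge0$ with $\Pr[J_i\ge j]=\eta^j$, and let $d_i=2^{J_i+1}\delta$. With probability at least $1-1/N$ all $J_i$ are at most $K$, and then
\begin{equation}\label{eq:d}
2\delta\le d_i\le N/2\quad\text{for all }i.
\end{equation}
Call $i$ {\em heavy} in $D$ if $|H_i(D)|<2d_i$, and {\em tight} in $D$ if $|H_i(D)|\le d_i/2$. Increasing $J_i$ by $2$ makes a heavy pigeon tight. Hence $\Pr[i\text{ tight}]\ge\eta^2\Pr[i\text{ heavy}]$.

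We apply the Chernoff bounds to a fixed $D$. If the expected number of heavy pigeons is at most $\kappa/6$, then more than $\kappa$ are heavy with probability at most $2^{-\kappa}$. Otherwise the expected number of tight pigeons is at least $N^{1-3\varepsilon/4}$, and the probability that at most $N^{1-\varepsilon}$ are tight is at most $\exp(-N^{1-3\varepsilon/4}/8)$. Both probabilities are $o(2^{-N^{1-\varepsilon}})$. So we can fix numbers $d_i$ satisfying~\eqref{eq:d} such that every marked clause has at most $\kappa$ heavy pigeons or more than $N^{1-\varepsilon}$ tight ones. Call marked clauses of the second kind {\em wide}.

\smallskip\noindent{\em Step 2: a polynomial.} The real polynomials in $z_1,\dots,z_m$ of degree less than $d_i$ in each $z_i$ form a space of dimension $\prod_id_i$. By interpolation in one variable at a time, vanishing on $\prod_iH_i(D)$ amounts to at most $\prod_i\min(|H_i(D)|,d_i)$ linear conditions. For wide $D$ this is less than a fraction $2^{-N^{1-\varepsilon}}$ of the dimension. Hence some $G\ne0$ in the space vanishes on $\prod_iH_i(D)$ for every wide $D$. For a partial map $\varphi$ from pigeons to holes, let $G|\varphi$ be the result of substituting $\varphi(i)$ for $z_i$ for all $i\in\dom\varphi$.

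\smallskip\noindent{\em Step 3: a game.} Call a marked node with clause $D$ {\em good} if
\begin{itemize}
\item $\tau$ falsifies the literals of $D$ on atoms other than the $p_{i,h}$,
\item $D$ has at most $\kappa$ heavy pigeons, and
\item there is an injection $\varphi$, defined exactly on these pigeons, with $\varphi(i)\in H_i(D)$ and $G|\varphi\ne0$.
\end{itemize}
The root is good by~\eqref{eq:d}. Fix a good node with no good node below it, with its $D$ and $\varphi$. We walk down its block.

During the walk we maintain $\varphi$, and for each $i\notin\dom\varphi$ a set $A_i$, initially $H_i(D)$. They extend $\tau$ to a partial assignment. For $i\in\dom\varphi$, the atom $p_{i,h}$ is true if $h=\varphi(i)$ and false otherwise. For other $i$, it is false if $h\notin A_i$ and unassigned otherwise. This falsifies $D$, since a pigeon which is not heavy has $|H_i(D)|\ge2$ and so occurs in no negative literal.

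If the current pivot has a value, we follow it. Otherwise it is $p_{i,h}$ with $h\in A_i$, and we answer either {\em no}, removing $h$ from $A_i$, or {\em yes}, setting $\varphi(i)=h$. The answer {\em no} is compulsory if $h\in\ran\varphi$ or $G|(\varphi\cup\{i\mapsto h\})=0$. All other questions are {\em open}. Thus $\varphi$ stays injective, $G|\varphi\neq0$, and the current clause is falsified. A walk is {\em admissible} if no pigeon receives more than $\delta$ negative answers to open questions.

\smallskip\noindent{\em Claim: an admissible walk to an end node contains more than $\delta/2$ positive answers.}

Suppose not. At the end node we then have $|\varphi|\le\kappa+\delta/2$, and the following holds.
\begin{itemize}
\item[$(*)$] Let $\psi\supseteq\varphi$ be a partial map with $G|\psi\ne0$, let $i\notin\dom\psi$, and let $R\supseteq\ran\varphi$ be a set of at most $\delta$ holes. Then $G|(\psi\cup\{i\mapsto h\})\ne0$ for some $h\in A_i\setminus R$.
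\end{itemize}
Indeed, $A_i$ had at least $2d_i$ holes initially. At most $\delta$ of them were refused in open questions, at most $\delta$ lie in $R$, and fewer than $d_i$ make $G|\psi$ vanish when substituted for $z_i$. The holes removed by compulsory answers are of the last two kinds. As $2\delta+d_i\le2d_i$, some hole remains.

By $(*)$ no $A_i$ is empty, so no pigeon clause is falsified. No hole clause is falsified, as $\varphi$ is injective. Hence the end node is not a leaf, and it is a marked node below the one we fixed. Its clause $D'$ is falsified, so $\varphi(i)\in H_i(D')$ for $i\in\dom\varphi$ and $A_i\subseteq H_i(D')$ for all other $i$.

Repeated use of $(*)$ with $R=\ran\varphi$ gives a point of $\prod_iH_i(D')$ at which $G$ is not zero. So $D'$ is not wide, and it has at most $\kappa$ heavy pigeons. Repeated use of $(*)$ with $R=\ran\psi$ now extends $\varphi$ to an injection $\psi$ defined on these pigeons, with $G|\psi\ne0$. This is possible because $2\kappa+\delta/2\le\delta$. The restriction of $\psi$ to the heavy pigeons of $D'$ shows that the end node is good. This contradiction proves the claim.

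\smallskip\noindent{\em Step 4: depth and size.} Answer {\em no} to the first $\delta$ open questions about each pigeon, and {\em yes} to the next. By the claim this walk has length at least $\delta^2/2$.

Next, answer each open question with {\em yes} with probability $q=N^{-1/2}$, except that {\em yes} is certain once the pigeon has had $\delta$ negative answers to open questions. Every pigeon placed during a walk contributes a factor of at most $\max(q,(1-q)^\delta)=q$ to the probability of the walk. An end node determines the walk to it, so it is reached with probability at most $q^{\delta/2}$. Hence there are at least $N^{\delta/4}$ end nodes. Since $\delta=\Omega(N)$, the theorem follows.
\end{proof}

\begin{theorem}\label{thm:nia}
Every bounded refutation of $C(n)$ satisfies $e\ell=\Omega(n^2)$. The least working length of a bounded refutation of $C(n)$ is $\Theta(n)$, and if $\ell=O(n)$ then $e=\Omega(n)$.
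\end{theorem}

\begin{proof}
Let $N=n+1$. The pigeons are the terms $u$ for which an atom $f(u)=h$ with $h\le n$ occurs in the unfolding, and this atom is $p_{u,h}$. By Lem.~\ref{lem:structure}(a) there are polynomially many pigeons. Let $\tau$ make $u\le v$ true exactly if $u$ has at most as many symbols as $v$, and let it make the remaining atoms other than the $p_{u,h}$ false.

Then $\tau$ satisfies all instances of $C1$--$C3$, and those instances of $C4$ in which $x$ and $y$ receive the same term. Every other leaf contains a hole clause or is a pigeon clause. Mark the fresh calls. By Lem.~\ref{lem:structure}(c) and Thm.~\ref{thm:lemmas}, some block has depth $\Omega(n^2)$. So $e\ell=\Omega(n^2)$ by Lem.~\ref{lem:structure}(e). The other statements follow from $e\le\ell$ and Lem.~\ref{lem:niaupper}.
\end{proof}

\section{Carriage Return Lists as Write-Once Memory}\label{sec:wom}

In this section we provide one tool for upper bounds and one for lower bounds. Both concern small clause set schemata $S(n)$.

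\subsection{List Programs}

\begin{definition}[List program]
A {\em list program} of length $\ell=n^{O(1)}$ has a register of $O(\log n)$ bits and one list, initially $\CR_{\ell-1}$. In a step it sees the register, the element $\hC$, and whether this element is the last. It then either halts and names a clause of $S(n)$, or asks for the value of at most one atom of $S(n)$, updates the register, and performs $\sh$ or $\re$. The update and the move may depend on the answer, and on the last element the move is $\re$. All data of the program are primitive recursive.

The program {\em solves} $S(n)$ if, whatever the answers, it asks for no atom twice, never empties the list, and halts with a clause falsified by the answers.
\end{definition}

\begin{lemma}\label{lem:program}
If a list program of length $\ell$ solves a small schema $S(n)$, then $S(n)$ has a bounded refutation of working length at most $\ell$.
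\end{lemma}

\begin{proof}
We use a symbol $\rho(C,w)$, where the numeral $w$ codes either a register content or a clause $K\in S(n)$. In the second case we write $w=[K]$. The start symbol calls $\rho$ on $\CR_{\ell-1}$ and the initial register. The rules are
\[
\begin{array}{ll}
\rho(C,w)\to r\bigl(r(\rho(C\re,w_1);\rho(C\sh,w_2);Q_0);\ r(\rho(C\re,w_3);\rho(C\sh,w_4);Q_1);\ Q\bigr)&\text{inner}\\[2pt]
\rho(C,w)\to r(\rho(C\re,w_1);\ \rho(C\re,w_3);\ Q)&\text{last}
\end{array}
\]
where, in each rule, the $w_i$ and the indices of the pivots are primitive recursive in $w$ and $\hC$. On the empty list, $\rho(C,[K])$ produces the leaf $K$. For this, two further symbols shift along canonical lists and collect the antecedent and succedent atoms of $K$ in a clause argument. Their calls are intact.

Let $Z$ be an atom not occurring in $S(n)$. If $w=[K]$, or if the program now halts with $K$, let all $w_i$ be $[K]$ and all pivots be $Z$. Such a call derives $K$.

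Otherwise let $Q$ be the atom asked for. If there is none, let $Q=Z$ and treat both answers alike. In the last rule, $w_1$ and $w_3$ are the new register contents after the answers false and true. In the inner rule, consider the answer false.
\begin{itemize}
\item If the program shifts, let $w_2$ be the new register content, $w_1=[\vdash T]$ and $Q_0=T$.
\item If it returns, let $w_1$ be the new register content, $w_2=[F\vdash]$ and $Q_0=F$.
\end{itemize}
In both cases the step on $Q_0$ removes the dummy clause. Define $w_3,w_4,Q_1$ in the same way for the answer true.

The unfolding is finite, since each call of $\rho$ shifts or deletes. By induction from the leaves, a call which represents a configuration of the program derives a clause falsified by the answers leading to it. So the root clause is empty.
\end{proof}

Our programs keep a supply of {\em spare} elements at the right end of the list. A {\em reading pass} shifts through the whole list, records in the register which of $O(\log n)$ chosen elements are present, and returns by deleting the last spare element. A pass may instead stop at a chosen element and delete it.

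\begin{corollary}\label{cor:complete}
Every unsatisfiable small clause set schema has a bounded refutation.
\end{corollary}

\begin{proof}
Reserve two elements for each atom, and record the value of the atom by deleting one of them. Go through the clauses literal by literal. Look up each atom in a reading pass, and if it has no value yet, ask for it and record it. Halt at the first falsified clause. Polynomially many spare elements suffice.
\end{proof}

\subsection{A Restriction Lemma}

Consider a system of constraints on Boolean {\em variables}. Its {\em doubled} clause set represents each variable by the sum modulo $2$ of two atoms. For every constraint, and every assignment to the atoms of its variables which violates it, there is one clause excluding this assignment. The two dummy clauses are added. A clause {\em mentions} a variable if it contains one of its atoms.

\begin{lemma}\label{lem:restriction}
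Consider a bounded refutation of a small doubled schema, with $M$ as in Lem.~\ref{lem:structure}, and let $t\ge1$. There is a partial assignment $\sigma$ which makes $T$ true and $F$ false, sets exactly one atom of each variable, and has the following properties. Call a clause {\em alive} if $\sigma$ does not satisfy it.
\begin{enumerate}
\item[(a)] If the clause of a fresh call is alive, it mentions at most $3\log(3M)$ variables.
\item[(b)] If the clauses of $t$ calls of one run are alive, they mention at most $3(t\log M+\ell\log(t+1)+2)$ variables in total.
\end{enumerate}
\end{lemma}

\begin{proof}
For each variable choose the atom and its value uniformly and independently. Clauses which mention $W$ variables in total are all alive with probability at most $(3/4)^W\le2^{-W/3}$. So, given $B$ tuples of clauses, with probability at least $2/3$ every alive tuple among them mentions at most $3\log(3B)$ variables.

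For (a) take $B=M$. For (b), the element sets of the $t$ calls form a descending chain in $\{0,\dots,\ell-1\}$. Such a chain is determined by the number of sets containing each element. By Lem.~\ref{lem:structure}(b) we can therefore take $B=M^t(t+1)^\ell$. Both properties hold together with probability at least $1/3$.
\end{proof}

\section{Refutations of a Parity Clause Set Schema}\label{sec:par}

In this section we show that the two tools of Sec.~\ref{sec:wom} give matching bounds for a Tseitin formula.

\begin{definition}
Take the grid graph with $n$ rows and $n^2$ columns, with one variable for each edge. The constraint of a vertex says that its edges sum to $0$ modulo $2$, except that at the top vertex of the first column they sum to $1$. Let $\Par(n)$ be the doubled clause set of this system.
\end{definition}

The schema $\Par(n)$ is small. It has $O(n^3)$ clauses with at most eight literals each.

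\begin{lemma}\label{lem:parupper}
$\Par(n)$ has resolution refutations of size $2^{O(n)}$ and depth $O(n\log n)$. It has a bounded refutation of working length $O(n\log n/\log\log n)$.
\end{lemma}

\begin{proof}
For $1\le j<n^2$, let {\em cut} $j$ consist of the $2n$ atoms of the edges between columns $j$ and $j+1$, and let $\pi_j$ be their sum modulo $2$. Put $\pi_0=1$ and $\pi_{n^2}=0$. The constraints of column $j$ add up to $\pi_{j-1}=\pi_j$.

A binary search finds $j$ with $\pi_{j-1}=1$ and $\pi_j=0$ in at most $t=\lceil\log n^2\rceil$ rounds. Each round asks for one new cut, and at most three cuts are remembered at any time. The search then goes down column $j$, asks for the vertical atoms, and stops at a violated constraint. It has $2^{O(n)}$ states and asks $O(nt)$ questions. This proves the first statement.

We turn the search into a list program, using the linear code of~\cite{RS}. Let $b$ be least with $2^b>4t$. A {\em cell} consists of $2^b$ list elements, labelled by the vectors of $\mathbb{F}_2^b$. Its content is the sum of the labels of its deleted elements. To add a vector $d\ne0$ to the content, we delete two remaining elements whose labels sum to $d$. This can be done $t$ times. Indeed, before each of these steps the set $A$ of remaining labels has more than $2^b/2$ members, so $A$ meets $A+d$.

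Since $2^b=O(\log n)$, one reading pass brings a whole cell into the register. At most two more passes rewrite it. We store the three cuts in $3\lceil2n/b\rceil$ cells. A new cut is asked for $b$ atoms at a time and overwrites the cut which is no longer needed. So each cell is rewritten at most $t$ times.

In the final column, each vertex needs $O(1)$ reading passes for its horizontal atoms, and its vertical atoms are kept in the register. All questions are asked during reading passes, $O(b)$ in each. Thus $O(nt/b+n)$ spare elements suffice. The total length is
\[
3\lceil2n/b\rceil2^b+O(nt/b+n)=O(nt/\log t),
\]
and Lem.~\ref{lem:program} applies.
\end{proof}

For a vertex set $U$, let $\partial U$ be the set of edges with exactly one end in $U$.

\begin{lemma}\label{lem:iso}
If $n^2\le|U|\le n^3/2$, then $|\partial U|\ge n$.
\end{lemma}

\begin{proof}
A column which meets both $U$ and its complement contains an edge of $\partial U$. If there are fewer than $n$ such columns, they contain fewer than $n^2$ vertices. Then some column lies inside $U$ and another outside, so every row contains an edge of $\partial U$.
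\end{proof}

\begin{theorem}\label{thm:par}
The least working length of a bounded refutation of $\Par(n)$ is $\Theta(n\log n/\log\log n)$.
\end{theorem}

\begin{proof}
The upper bound is Lem.~\ref{lem:parupper}. For the lower bound, fix a bounded refutation. Let $\beta\ge2$ bound the number of calls and clause schemata in a right-hand side. Put $u_j=n^3/(2(4\beta)^{j-1})$, and let $t$ be greatest with $u_t\ge2\beta n^2$. Then $t=\Theta(\log n)$. Take $\sigma$ from Lem.~\ref{lem:restriction}.

For a clause $D$, let $U(D)$ be the set of vertices $v$ such that some total extension of $\sigma$ falsifies $D$ and violates the constraint of $v$ and no other. These sets have the following properties.
\begin{itemize}
\item At the root $U$ contains every vertex, since the grid is connected and each edge has an atom not set by $\sigma$. At a leaf $|U|\le1$.
\item The set of a node is contained in the union of the sets of its children.
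\item If $U(D)\ne\emptyset$, then $D$ is alive.
\item $D$ mentions every edge of $\partial U(D)$. For if $D$ does not mention $vv'$, then flipping the free atom of this edge turns a witness for $v$ into one for $v'$.
\end{itemize}
A call with $|U|>\beta$ therefore issues a call whose set has size at least $|U|/\beta$. Follow such calls from the root until $|U|\le\beta$. Let $c_0$ be the last of them with $|U|>n^3/2$. For $1\le j\le t$, let $c_j$ be the first call after $c_0$ with $|U|\le u_j$, and let $U_j$ be its set. Then $u_j/\beta<|U_j|\le u_j$.

All calls from $c_1$ to $c_t$ satisfy $n^2\le|U|\le n^3/2$. By Lem.~\ref{lem:iso} their clauses mention at least $n$ variables each. By Lem.~\ref{lem:restriction}(a) none of them is fresh, so they form a run.

The sets $V_j=U_j\setminus\bigcup_{i>j}U_i$ are pairwise disjoint, and
\[
|V_j|\ge\frac{u_j}{\beta}-\frac{u_j}{4\beta-1}\ge\frac{u_j}{2\beta}\ge n^2 .
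\]
Hence $|\partial V_j|\ge n$. Each edge lies in at most two of the sets $\partial V_j$, and $\partial V_j\subseteq\bigcup_i\partial U_i$. So the clauses of $c_1,\dots,c_t$ mention at least $tn/2$ variables in total. Lem.~\ref{lem:restriction}(b) gives
\[
tn/2\le3\bigl(t\log M+\ell\log(t+1)+2\bigr).
\]
As $\log M=O(\log n)$, we obtain $\ell=\Omega(tn/\log t)$.
\end{proof}

\section{Short Refutations which Need Long Lists}\label{sec:gap}

In this section we show that the working length can exceed every polynomial in the logarithm of the resolution size. We hide a narrow grid behind pointers, so that binary search is no longer available.

\begin{definition}
Fix $k\ge1$. Let $L$ be the least power of $2$ with $L\ge n^{2k}$, and let $\lambda=\lceil\log^2n\rceil$. Take layers $0,\dots,L$ of $L$ vertices each, and a vertex $o$ in layer $0$. Every vertex $v$ has variables $z_v(1),\dots,z_v(\lambda)$. Outside layer $L$ it also has variables $c_v(1),\dots,c_v(\lambda-1)$, and $\log L$ variables by which it {\em points} to a vertex of the next layer. Put $c_v(0)=c_v(\lambda)=0$. For each $1\le i\le\lambda$ the constraints are:
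\begin{itemize}
\item $z_o(i)=1$ if $i=1$, and $z_o(i)=0$ otherwise;
\item $z_v(i)=0$, for each $v$ in layer $L$;
\item if $v$ points to $u$, then $z_v(i)+z_u(i)+c_v(i-1)+c_v(i)=0\pmod2$, for each $v$ and each $u$ in the next layer.
\end{itemize}
Let $\Ptr_k(n)$ be the doubled clause set of this system.
\end{definition}

\begin{theorem}\label{thm:gap}
The schema $\Ptr_k(n)$ is small and has resolution refutations of size $n^{O(\log n)}$. It has bounded refutations, and all of them have working length $\Omega(n^k)$.
\end{theorem}

\begin{proof}
There are polynomially many constraints, each on $O(\log n)$ variables, so the schema is small. If $v$ points to $u$, the constraints force $z_v$ and $z_u$ to have the same parity. This parity is odd at $o$ and even in layer $L$. Hence a search which follows the pointers from $o$ finds a violated constraint. It only remembers the variables of two consecutive vertices, so it has $n^{O(1)}2^{O(\lambda)}=n^{O(\log n)}$ states. A bounded refutation exists by Cor.~\ref{cor:complete}.

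Now fix a bounded refutation and mark the fresh calls. Take $\sigma$ from Lem.~\ref{lem:restriction} and put $\kappa=3\log(3M)=O(\log n)$. Given $\sigma$, assigning a value to a variable is the same as assigning one to its free atom.

A {\em position} consists of vertex-disjoint paths through consecutive layers, where single vertices count as paths. One of them, the {\em main} path, starts at $o$ and does not reach layer $L$. The position assigns $z_v$ for each vertex $v$ on a path. It assigns $c_v$ and the pointer of $v$ exactly if $v$ has a successor on its path, and then $v$ points to this successor. We require that every constraint whose variables are all assigned holds, and that $z_v$ is odd on the main path and even on the others. Together with $\sigma$, a position falsifies no leaf.

We walk down from the root, keeping a position which falsifies the current clause. Initially its only vertex is $o$. Pivots which do not occur in $\Ptr_k(n)$ are answered arbitrarily. When the pivot is the free atom of an unassigned variable, at most two of the following operations give it a value.
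\begin{itemize}
\item Add an unused vertex $v$ as a new path, with $z_v=0$.
\item Extend a path ending in $v$ by an unused vertex $u$ of the next layer. Put $z_u=z_v$ on the main path and $z_u=0$ otherwise, and put $c_v(i)=\sum_{j\le i}(z_v(j)+z_u(j))$.
\end{itemize}
If the position has fewer than $L$ vertices, the required unused vertex exists and the result is again a position.

At a fresh call we shrink the position. The clause $D$ of the call is alive, so it mentions at most $\kappa$ variables. Keep $o$, the vertices to which these variables belong, and the successors of those vertices. Keep the links between kept vertices, with the corresponding values. At most $2\kappa+1$ vertices remain, and $D$ is still falsified.

The pieces of the old main path which do not contain $o$ now have the wrong parity. Since $\kappa<\lambda$, there is an $i$ such that $D$ mentions no variable $z_v(i)$. Flip $z_v(i)$ at all vertices of these pieces. The equations of their links are preserved, and the pieces contain neither $o$ nor a vertex of layer $L$. The result is a position which falsifies $D$.

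If every block had depth at most $(L-2\kappa-1)/2$, this walk could be continued to a leaf, which is impossible. So some block has depth $\Omega(n^{2k})$. By Lem.~\ref{lem:structure}(e) and $e\le\ell$, we get $\ell=\Omega(n^k)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For bounded schemata, linear length is the right order of magnitude for the carriage return list of the NiA-schema, and a constant fraction of such a list has to be deleted. Lists of polynomial length refute every unsatisfiable small clause set schema. No fixed polynomial suffices, even when the clause sets have refutations of quasi-polynomial size. For the parity principle, the length needed is, up to a constant factor, the one achieved by the Rivest--Shamir code.

Our lower bounds use boundedness and the restriction to shift and carriage return. They do not cover exponentially large numerals or further list constructors. We do not know whether Thm.~\ref{thm:nia} holds without the bound on term arguments. We have also not determined whether $2n+3$ in Lem.~\ref{lem:niaupper} can be lowered to $n+1$, or the exact working length of $\Ptr_k(n)$. Another direction for future work is a calculus with two lists, in which information could be copied from one list before it is discarded.

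\end{document}
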